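\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathbf T}
\newcommand{\I}{\mathbf I}
\newcommand{\eps}{\varepsilon}

\title{Rewiring two interconnected cliques can erase the second eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The modules of a network are often counted by counting its large adjacency eigenvalues. Two cliques of $N$ nodes each, joined by random oriented edges of fixed densities below one, do have two eigenvalues of order $N$. We ask whether this signature survives every choice of the connecting edges, or whether two cliques can be wired to have the spectrum of one clique, or of many.\\

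\noindent Two cliques cannot be cospectral with a disjoint union of cliques that has fewer edges than they do. We prove that, at the level of eigenvalues of order $N$, this is the only obstruction. In particular, a single eigenvalue $xN+o(N)$, with all others $o(N)$, is attainable if and only if $\sqrt2\le x\le2$. For large $N$, we obtain exact cospectrality when the target has a bounded number of cliques, all of linear size, and an edge surplus of order $N^2$. We also obtain it, for every $N$, when one target clique holds at least $6/7$ of the nodes. The sharp results use the synthesis of electrical ladder filters.\\

\noindent When both inter-modular densities equal $\alpha$, the second eigenvalue can be reduced to $o(N)$ if $\alpha\ge0.4732$, and cannot if $\alpha\le0.433$. We leave the interval between these two values open.
\end{abstract}

\noindent{\bf Keywords:} oriented graph; modularity; cospectral graphs; inverse eigenvalue problem; edge density; ladder synthesis.

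\section{Introduction}

\subsection{Modular architecture and large eigenvalues}

A random network with a few dense modules typically has a few large eigenvalues, well separated from the rest of its spectrum. This was proved for non-symmetric block random matrices by Juh\'asz~\cite{Ju}, and proposed as a way of recognizing communities by Chauhan, Girvan and Ott~\cite{CGO}. The known limits of the method concern modules whose signal is too weak compared with the noise~\cite{NN,CS}.

Motivated by feedback circuits in the brain, R\u adulescu~\cite{Ra} studied a case in which the modules are as cohesive as possible. There are two of them, $X$ and $Y$, and each is a clique on $N$ nodes, loops included. The adjacency matrix is
\[
\T=\left[\begin{array}{c|c}\mathbf M&\mathbf A\\\hline \mathbf B&\mathbf M\end{array}\right],
\]
where $\mathbf M$ is the $N\times N$ matrix of ones, and the binary blocks $\mathbf A$ and $\mathbf B$ contain $\alpha N^2$ and $\beta N^2$ ones. We call any such $\T$ a \emph{wiring}, and write $\mathcal D^{\alpha,\beta}$ for the set of wirings with densities $(\alpha,\beta)$. The eigenvalues $\lambda_1,\lambda_2,\dots$ are listed by decreasing modulus, starting with the Perron root. The computations in~\cite{Ra} indicate that $\lambda_1$ and $\lambda_2$ vary remarkably little over a random sample of wirings, staying close to $N\pm N\sqrt{\alpha\beta}$. The same paper points out that atypical wirings can move $\lambda_1$ by an amount of order $N$.

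This suggests a question about $\lambda_2$, the eigenvalue that signals the presence of a second module. \emph{Can the connecting edges be placed so that it disappears? More generally, which other modular structures can two cliques imitate?}

\subsection{Prescribing the spectrum of an oriented graph}

We have not found this question in the literature. It is an inverse eigenvalue problem, and the closest results are of two kinds. Boyle and Handelman~\cite{BH} characterized the nonzero spectra of primitive nonnegative matrices, and Kim, Ormes and Roush~\cite{KOR} did so over the integers. In these theorems the size of the matrix is free, and no blocks are prescribed. Completion theorems such as Silva's~\cite{Si} prescribe the diagonal blocks and the eigenvalues, but let the other entries range over a field. In our problem the size and the diagonal blocks are prescribed, and the other entries must be $0$ or $1$.

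We borrow three tools. The first is Stanley's determinant for counting paths in an acyclic graph~\cite{St}. The second is Darlington's synthesis of a lossless ladder from its transmission function~\cite{Da}, which we reinterpret as a construction of oriented graphs. The third is the compactness argument of Lov\'asz and Szegedy~\cite{LS}. Its spectral consequences for oriented graphs were developed by Greb\'ik, Kr\'al', Liu, Pikhurko and Slipantschuk~\cite{GK}.

\subsection{Spectra from wiring}

We say that a wiring \emph{imitates} a partition $n_1+\dots+n_k=2N$ if its nonzero eigenvalues are exactly $n_1,\dots,n_k$. It is then cospectral with the disjoint union of cliques of these sizes. Deleting all loops shifts both spectra by $-1$, so the loops play no role. Counting closed walks of length two gives a necessary condition:
\begin{equation}\label{nec}
n_1^2+\dots+n_k^2=\tr\T^2\ge2N^2 .
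\end{equation}
In words, the imitated cliques must have at least as many edges as the two real ones.\\

\noindent{\bf Exact imitation.} Condition~\eqref{nec} is asymptotically sharp. For fixed $k$ and $\delta>0$ and large $N$, every partition into $k$ parts of size at least $\delta N$ with $\sum n_i^2\ge(2+\delta)N^2$ can be imitated (Theorem~\ref{exact}). For every $N$, so can every partition with a part of size at least $12N/7$ (Theorem~\ref{explicit}). Two cliques can therefore be cospectral with a single clique together with isolated nodes.\\

\noindent{\bf Eigenvalues of order $N$.} A nonincreasing sequence $x_j\ge0$ with $\sum x_j\le2$ occurs as the limit of the numbers $\lambda_j/N$ if and only if $\sum x_j^2\ge2$ (Theorem~\ref{profiles}).\\

\noindent{\bf Prescribed densities.} In an explicit region of the $(\alpha,\beta)$ square, some wirings have $|\lambda_2|=o(N)$. When $\alpha\beta\le0.188$, none do (Theorem~\ref{dens}). These two regions do not fill the square.\\

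\noindent Section~\ref{sec2} contains the exact constructions. Section~\ref{sec3} treats the large $N$ limit and the role of the densities. Section~\ref{sec4} compares the results with the behavior of random and non-oriented networks. The two appendices prove the borrowed analytic tools in the form that we need.

\section{Dependence of the adjacency spectrum on the wiring}\label{sec2}

It is convenient to describe a wiring by its missing edges. These form an oriented bipartite graph $G$ with parts $X$ and $Y$. Its adjacency matrix is $\mathbf G=\mathbf J-\T$, where $\mathbf J$ is the $2N\times2N$ matrix of ones.

\begin{lemma}[Stanley~\cite{St}]\label{stanley}
If $G$ is acyclic and has $p_r$ oriented paths with $r$ nodes, then $\det(\I+t\T)=1+\sum_{r\ge1}p_rt^r$.
\end{lemma}

\begin{proof}
Since $\mathbf G$ is nilpotent, $\det(\I-t\mathbf G+t\mathbf 1\mathbf 1^T)=1+t\,\mathbf 1^T(\I-t\mathbf G)^{-1}\mathbf 1$. Moreover, $\mathbf 1^T\mathbf G^{r-1}\mathbf 1=p_r$.
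\end{proof}

\noindent To imitate a partition, it is thus enough to find an acyclic $G$ whose \emph{path polynomial} $1+\sum p_rt^r$ equals $\prod(1+n_it)$.

\subsection{An explicit wiring for one dominant clique}

\begin{thm}\label{explicit}
Every partition of $2N$ with a part of size at least $12N/7$ is imitated by a wiring with $|\alpha-\beta|\le N^{-2}$ and $\alpha+\beta=\sum n_i^2/(2N^2)$.
\end{thm}

\begin{proof}
Let the other parts be $c_1,\dots,c_h$, with sum $m\le2N/7$. Put
\[
m_j=c_1+\dots+c_j,\qquad z_j=\prod_{i\le j}(1+c_it)=1+t\sum_{i\le j}c_iz_{i-1},\qquad L=2N-4m\ge3m .
\]
For $1\le j\le h$, let level $j$ consist of $2c_j$ nodes of $X$ and $2c_j$ nodes of $Y$. In $G$, each node of level $j$ sends edges to exactly $c_i$ nodes of level $i$ in the opposite module, for every $i<j$. By induction, the paths starting at a given node of level $j$ have generating polynomial $tz_{j-1}$.

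The remaining $L$ nodes, $L/2$ in each module, receive no edges. Together they send $d_j=c_j(L+3m_j)$ edges to level $j$. This is possible, because those in either module can send up to $c_jL$ such edges, and $d_j\le2c_jL$. We split each $d_j$ as evenly as possible between the modules, giving the odd edges to $X$ and $Y$ in turn. Then $|\alpha-\beta|\le N^{-2}$.

Summation by parts gives
\[
t\sum_jd_jz_{j-1}=\sum_j(L+3m_j)(z_j-z_{j-1})=(L+3m)z_h-L-3\sum_jc_jz_{j-1}.
\]
The path polynomial of $G$ is therefore
\[
1+4t\sum_jc_jz_{j-1}+Lt+t^2\sum_jd_jz_{j-1}=z_h+(L+3m)tz_h=\big(1+(2N-m)t\big)z_h ,
\]
as required. Its $t^2$ coefficient, $2N^2-\frac12\sum n_i^2$, is the number $(2-\alpha-\beta)N^2$ of missing edges.
\end{proof}

\begin{corol}\label{one}
For each integer $n$ with $12N/7\le n<2N$, there is a wiring whose eigenvalues are $n$ (once), $1$ ($2N-n$ times) and $0$. Both of its densities equal $(n/2N)^2+O(1/N)$.
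\end{corol}

\noindent For example, at densities close to $3/4$ a random wiring has $\lambda_2\approx N/4$, while this one has $\lambda_2=1$.

\subsection{Wirings from ladder filters}\label{ladders}

To reach the bound~\eqref{nec}, we need a more economical construction.

\begin{defn}
A \emph{ladder} is a list of classes $1,\dots,k$ with weights $\ell_1,\dots,\ell_k>0$, assigned alternately to $X$ and $Y$. A \emph{path} in the ladder is a sequence $i_1<\dots<i_r$, $r\ge1$, in which consecutive classes belong to opposite modules. It contributes the monomial $\ell_{i_1}\cdots\ell_{i_r}s^r$. We write $\omega_{XY}(s)$ for the sum over paths that start in $X$ and end in $Y$, and similarly for the other three cases. The \emph{ladder polynomial} is
\[
E(s)=2+\omega_{XX}+\omega_{XY}+\omega_{YX}+\omega_{YY}=2+\sum_{r=1}^kw_rs^r .
\]
\end{defn}

\noindent Consider the matrix
\begin{equation}\label{transfer}
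\left[\begin{array}{cc}1+\omega_{YX}&\omega_{XX}\\ \omega_{YY}&1+\omega_{XY}\end{array}\right].
\end{equation}
Appending a class of weight $\ell$ in $X$ adds $\ell s$ times the second row to the first. Appending one in $Y$ adds $\ell s$ times the first row to the second. The determinant thus remains $1$, that is,
\begin{equation}\label{sl2}
\omega_{XX}\,\omega_{YY}-\omega_{XY}\,\omega_{YX}=\omega_{XY}+\omega_{YX}.
\end{equation}
The total weights $\ell_X,\ell_Y$ of the two modules satisfy $\ell_X+\ell_Y=w_1$ and $\ell_X\ell_Y=w_2$.

Call a polynomial \emph{stable} if all its zeros have negative real part. The next lemma is classical in filter design, where the $\ell_i$ are inductances and capacitances. A proof is included in Appendix A.

\begin{lemma}[Darlington~\cite{Da}]\label{darl}
Let $E$ be a stable real polynomial of degree $k\ge1$, with $E(0)=2$ and $|E(iy)|\ge2$ for all real $y$. Then $E$ is the polynomial of a ladder with $k$ classes.
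\end{lemma}

\noindent{\bf Notation.} Let $x_1,\dots,x_k>0$ have sum $2$, where $k\ge2$. We write
\[
P(t)=\prod_i(1+x_it)=\sum_re_rt^r,\qquad \sigma=\sum_ix_i^2=4-2e_2 ,
\]
so that $\sigma\ge2$ is equivalent to $e_2\le1$. Let $P_{\rm ev}$ and $P_{\rm odd}$ be the even and odd parts of $P$. For $\theta>0$, define a polynomial $E_\theta$ by
\begin{equation}\label{Etheta}
E_\theta(\theta t)=2+\theta P_{\rm odd}(t)+\frac{\theta^2}{e_2}\big(P_{\rm ev}(t)-1\big).
\end{equation}
Then $E_\theta(s)=2+2s+s^2+\cdots$. For real $y$, put
\[
q(y)=\im P(iy),\qquad g(y)=\frac{1-\re P(iy)}{e_2},\qquad \Phi_\theta=q^2+\theta^2g^2-4g .
\]
We have $E_\theta(i\theta y)=2-\theta^2g+i\theta q$, with $q=2y-e_3y^3+\cdots$ and $g=y^2-(e_4/e_2)y^4+\cdots$. Hence
\begin{equation}\label{Phi}
|E_\theta(i\theta y)|^2=4+\theta^2\Phi_\theta(y),\qquad \Phi_\theta(y)=(\theta^2-\Delta)y^4+O(y^6),
\end{equation}
where $\Delta=4(e_3-e_4/e_2)$.

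\begin{lemma}\label{stable}
Suppose that $0<\theta\le e_2\le1$ and $\Phi_\theta\ge0$ on $\mathbb R$. Then $E_\theta$ is stable, and it is the polynomial of a ladder with $\ell_X=\ell_Y=1$.
\end{lemma}

\begin{proof}
Consider the polynomials $P_{\rm odd}+r(P_{\rm ev}-1+c)$ with $r>0$ and $1\le c\le2e_2/\theta^2$. They all have degree $k$. A zero at $iy$ would give $q(y)=0$ and $g(y)=c/e_2\in(0,2/\theta^2]$, and so $\Phi_\theta(y)<0$. Thus no zero crosses the imaginary axis as $(r,c)$ varies. At $(1,1)$ we have the stable polynomial $P$, and at $(\theta/e_2,2e_2/\theta^2)$ we have $E_\theta(\theta t)/\theta$. So $E_\theta$ is stable, and Lemma~\ref{darl} applies by~\eqref{Phi}. Finally, $w_1=2$ and $w_2=1$ force $\ell_X=\ell_Y=1$.
\end{proof}

\noindent The key point is that, for $\theta=e_2$, every partition passes the positivity test.

\begin{lemma}\label{key}
The polynomial $\Phi_{e_2}(y)/y^4$ is strictly positive on $\mathbb R$.
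\end{lemma}

\begin{proof}
From $|P(iy)|^2=q^2+(1-e_2g)^2$ we get $\Phi_{e_2}=|P(iy)|^2-1-\sigma g$. Order the parts so that $x_1\le\dots\le x_k$, and let $\pi_j=\prod_{l\le j}(1+ix_ly)$. Then
\[
\re\pi_l=\re\pi_{l-1}-x_ly\im\pi_{l-1},\qquad \im\pi_l=\im\pi_{l-1}+x_ly\re\pi_{l-1}.
\]
Summing these recursions, we obtain
\[
e_2\,g=y^2\sum_{j<l}x_jx_l\re\pi_{j-1}\le e_2\,y^2\,|\pi_{k-2}| .
\]
Next, we telescope the product $|P(iy)|^2$ in both directions:
\[
|P(iy)|^2-1=\sum_jx_j^2y^2\prod_{l<j}(1+x_l^2y^2)=\sum_jx_j^2y^2\prod_{l>j}(1+x_l^2y^2).
\]
Averaging the two sums, and comparing arithmetic with geometric means, gives
\[
|P(iy)|^2-1\ge\sum_jx_j^2y^2\prod_{l\ne j}(1+x_l^2y^2)^{1/2}\ge\sigma y^2|\pi_{k-1}| .
\]
Therefore $\Phi_{e_2}\ge\sigma y^2\big(|\pi_{k-1}|-|\pi_{k-2}|\big)\ge\sigma y^2\big((1+x_{k-1}^2y^2)^{1/2}-1\big)$. This proves the claim for $y\neq0$, and at $y=0$ by taking the limit.
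\end{proof}

\subsection{Exact imitation above the edge count threshold}

A ladder has real weights, so it only gives the path counts approximately. We will aim slightly below each count, and make up the differences with small separate components.

\begin{thm}\label{exact}
Fix $k\ge2$ and $\delta>0$. For all sufficiently large $N$, every partition $n_1+\dots+n_k=2N$ with all $n_i\ge\delta N$ and $\sum n_i^2\ge(2+\delta)N^2$ is imitated by some wiring.
\end{thm}

\begin{proof}
By compactness, it suffices to treat a sequence of partitions with $n_i/N\to x_i>0$ and $\sigma>2$. Then $e_2<1$. The required number of $r$-node paths is the $t^r$ coefficient of $\prod(1+n_it)$, an integer of size $(e_r+o(1))N^r$.

\medskip\noindent\emph{Correcting components.} Let $2\le r\le k$. Take $r$ layers of $m$ nodes, alternately in $X$ and $Y$, with all edges from each layer to the next. This component has $m^r$ paths with $r$ nodes, and no longer ones. Any integer $D\ge0$ can be written greedily as a sum of $r$-th powers. Each step multiplies the remainder by at most $1-2^{-r}$, so the bases add up to $O_r(D^{1/r})$. There is thus a constant $C=C(k)$ with the following property. For every $\eta>0$, any prescribed number $D\le2\eta N^r$ of $r$-node paths can be produced by such components on at most $C\eta^{1/r}N$ nodes.

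Choose a small $\eta_1>0$, and then $\eta_2,\dots,\eta_k\in(0,\eta_1)$ successively, so that
\begin{equation}\label{eta}
(C\eta_r^{1/r})^j<\frac{\eta_j}{4k}\qquad\text{for all }1\le j<r\le k .
\end{equation}

\noindent\emph{The main component.} Put $\tilde e_r=e_r-\eta_r$ and $\tilde\theta=4\tilde e_2/\tilde e_1^{\,2}$, and define
\[
\tilde E(s)=2+\sum_{r=1}^kw_rs^r,\qquad w_r=\tilde e_r/\tilde\theta^{\,r-1}.
\]
As $\eta_1\to0$, we have $\tilde\theta\to e_2<1$ and $\tilde E\to E_{e_2}$. The limit is stable by Lemmas~\ref{stable} and~\ref{key}. Since $w_1^2=4w_2$, the quotient $(|\tilde E(iy)|^2-4)/y^4$ is a polynomial of degree $2k-4$. By~\eqref{Phi} and Lemma~\ref{key}, its limit is strictly positive on $\mathbb R$, and has the same degree. For small $\eta_1$, we therefore have $0<\tilde\theta<1$, and $\tilde E$ satisfies the hypotheses of Lemma~\ref{darl}. The resulting ladder has $\ell_X=\ell_Y=1-\eta_1/2$.

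Give class $i$ exactly $\lfloor\ell_iN\rfloor$ nodes of its module. Whenever $i<j$ lie in opposite modules, let every node of class $i$ send edges in $G$ to exactly $\lfloor\tilde\theta\ell_jN\rfloor$ nodes of class $j$. This graph is acyclic and has no path with more than $k$ nodes. For $2\le r\le k$, its number of $r$-node paths is
\[
(\tilde\theta^{\,r-1}w_r+o(1))N^r=(e_r-\eta_r+o(1))N^r .
\]
The deficit is $(\eta_r+o(1))N^r$. At least $\eta_1N/2$ nodes of each module are still unused.

\medskip\noindent\emph{Matching the counts.} For $r=k,k-1,\dots,2$ in turn, we add correcting components on unused nodes, so as to remove exactly the current deficit of $r$-node paths. This does not affect longer paths. By~\eqref{eta}, all the stages $r>j$ together create fewer than $\eta_jN^j/4$ paths with $j$ nodes. So when stage $j$ is reached, the deficit still lies between $0$ and $2\eta_jN^j$, and the stage can be carried out. The case $j=1$ shows that fewer than $\eta_1N/4$ nodes are needed in total. We leave the remaining nodes isolated, so that $p_1=2N$. All path counts are now exact, and Lemma~\ref{stanley} applies.
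\end{proof}

\section{Dependence of the large eigenvalues on the edge densities}\label{sec3}

\subsection{Limits for large network size}

\begin{defn}
A sequence of wirings $\T_N$, with $N\to\infty$, has \emph{profile} $x_1\ge x_2\ge\dots\ge0$ if $\lambda_j/N\to x_j$ for each fixed $j$.
\end{defn}

\noindent Inequality~\eqref{nec} does not pass directly to profiles, because eigenvalues of order $\sqrt N$ can carry a positive fraction of $\tr\T^2$ (see the examples in~\cite[Section 5]{GK}). The remedy is to count closed walks in a limit operator instead. The following lemma is proved in Appendix B.

\begin{lemma}\label{limit}
Suppose that $\T_N$ has profile $(x_j)$, and that its densities tend to $(\alpha,\beta)$.
\begin{enumerate}
\item[(a)] Changing $o(N^2)$ inter-modular entries does not change the profile.
\item[(b)] There are measurable kernels $A,B:[0,1]^2\to[0,1]$, with integrals $\alpha$ and $\beta$, such that the integral operator $\mathcal T$ with kernel $\left[\begin{smallmatrix}1&A\\B&1\end{smallmatrix}\right]$ on two copies of $[0,1]$ satisfies $\tr\mathcal T^r=\sum_jx_j^r$ for every $r\ge2$.
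\end{enumerate}
\end{lemma}

\begin{thm}\label{profiles}
A sequence $x_1\ge x_2\ge\dots\ge0$ with $\sum x_j\le2$ is a profile if and only if $\sum x_j^2\ge2$. In particular, there are wirings with $\lambda_1=xN+o(N)$ and $|\lambda_2|=o(N)$ if and only if $\sqrt2\le x\le2$.
\end{thm}

\begin{proof}
Given a profile, pass to a subsequence along which the densities converge. By Lemma~\ref{limit},
\[
\sum_jx_j^2=\tr\mathcal T^2=2+2\iint A(u,v)B(v,u)\,du\,dv\ge2 .
\]
Conversely, let $\sigma=\sum x_j^2\ge2$. If $x_1=2$, take $\T=\mathbf J$. Otherwise, for small $\eta>0$, consider the sequence $(1-\eta)(x_j)+\eta(2,0,0,\dots)$. Since $\sigma\le2x_1$, its sum of squares is at least $(1-\eta^2)\sigma+4\eta^2>2$. Keep finitely many of its positive terms, so that the sum of squares still exceeds $2$ and every discarded term is less than $\eta$. Then add terms less than $\eta$ until the sum is $2$. By Theorem~\ref{exact}, the result is a profile, attained along all large $N$. After sorting, it is termwise within $O(\eta)$ of $(x_j)$. Now let $\eta\to0$ slowly with $N$.

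The last statement follows because $\lambda_1\le2N$ for every wiring.
\end{proof}

\subsection{Ladders with two edge densities}

So far the spectrum was prescribed, and the densities were whatever the construction produced. To control them, we also remove edges that run against the order of the ladder. We keep the notation of Section~\ref{ladders}.

\begin{prop}\label{two}
Suppose that $0<\theta\le e_2\le1$ and $\Phi_\theta\ge0$ on $\mathbb R$. Then there are wirings, for all large $N$, whose profile has nonzero terms $x_1,\dots,x_k$, and whose limiting densities satisfy
\[
\alpha\beta=1-e_2+\Delta/4,\qquad(\alpha+\beta)^2=\theta^2+4(1-e_2).
\]
\end{prop}

\begin{proof}
Define $0\le a<b$ by $b-a=\theta$ and $ab=1-e_2$. Since $b(b-\theta)\le1-\theta$, we have $b\le1$. Take the ladder from Lemma~\ref{stable}. Let $c_{ij}=1$ for classes in the same module. For classes in opposite modules, let $c_{ij}=b$ if $i<j$ and $c_{ij}=a$ if $i>j$.

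Divide the modules into classes of sizes $N_i=\ell_iN+O(1)$. Let every node of class $i$ send edges, in the network itself, to the first $\lfloor c_{ij}N_j\rfloor$ nodes of class $j$. The rows of $\T$ are identical within each class. Its nonzero eigenvalues are therefore those of the $k\times k$ matrix $(\lfloor c_{ij}N_j\rfloor)=N\mathbf Q+O(1)$, where $Q_{ij}=c_{ij}\ell_j$. For the profile, it remains to show that $\det(\I+t\mathbf Q)=P(t)$.

Write $\mathbf Q=\theta\mathbf K+\mathbf R\mathbf C\mathbf R^T\mathbf D$. Here $\mathbf R$ is the $k\times2$ indicator matrix of the modules, $\mathbf D=\operatorname{diag}(\ell_i)$ and $\mathbf C=\left[\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right]$. The nilpotent matrix $\mathbf K$ has entry $\ell_j$ when $i<j$ lie in opposite modules, and $0$ elsewhere. Then $\det(\I+t\mathbf Q)=\det(\I+\mathbf C\mathbf W)$, where
\[
\mathbf W=t\,\mathbf R^T\mathbf D(\I+\theta t\mathbf K)^{-1}\mathbf R=\frac1\theta\left[\begin{array}{rr}\omega_{XX}&-\omega_{XY}\\-\omega_{YX}&\omega_{YY}\end{array}\right]_{s=\theta t}.
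\]
Using~\eqref{sl2} to evaluate $\det\mathbf W$, we get
\[
\det(\I+t\mathbf Q)=1+\frac{\omega_{XX}+\omega_{YY}}{\theta}+\frac{1-a^2-a\theta}{\theta^2}\,(\omega_{XY}+\omega_{YX}).
\]
Now $1-a^2-a\theta=e_2$, and the two sums of $\omega$'s are the odd and even parts of $E_\theta-2$. By~\eqref{Etheta}, the right side equals $P(t)$.

For the densities, let $\mu$ and $\nu$ be the $s^2$ coefficients of $\omega_{XY}$ and $\omega_{YX}$. Then $\mu+\nu=1$, $\alpha=a+\theta\mu$ and $\beta=a+\theta\nu$. The $s^4$ coefficient of~\eqref{sl2} gives $\mu\nu=w_3-w_4$, which equals $\Delta/(4\theta^2)$ by~\eqref{Etheta}. Hence $\alpha+\beta=a+b$ and $\alpha\beta=ab+\Delta/4$.
\end{proof}

By~\eqref{Phi}, positivity of $\Phi_\theta$ requires $\theta^2\ge\Delta$, and equality corresponds to $\alpha=\beta$. We now show that this extreme value is allowed for one large part together with many small ones.

\begin{lemma}\label{edge}
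Let $\sqrt2\le x<2$, $\eps=2-x$ and $P_m(t)=(1+xt)(1+\eps t/m)^m$. For all large $m$, the polynomial $P_m$ has $e_2<1$ and $0<\Delta<e_2^2$, and it satisfies $\Phi_\theta\ge0$ on $\mathbb R$ for every $\theta\ge\sqrt\Delta$.
\end{lemma}

\begin{proof}
We have $e_2<1$ because $\sigma>2$, and $\Delta<e_2^2$ by~\eqref{Phi} and Lemma~\ref{key}. Since $\Phi_\theta$ is nondecreasing in $\theta$, only $\theta=\sqrt\Delta$ needs to be considered.

We first apply the same notation to the limit $P(t)=(1+xt)e^{\eps t}$, for which
\begin{equation}\label{coef}
e_2=x\eps+\frac{\eps^2}2=2-\frac{x^2}2,\qquad\frac\Delta4=\frac{\eps^2(4x^2+9x+6)}{12(x+2)}>0 .
\end{equation}
Let $\Phi=\Phi_{\sqrt\Delta}$, which vanishes to order at least six at $0$. We claim that $\Phi(y)/y^6$ is strictly positive on $\mathbb R$.

From $|P(iy)|^2=1+x^2y^2$ we get $\Phi=x^2(y^2-g)-(e_2^2-\Delta)g^2$. The vanishing of the $y^4$ coefficient gives $e_2^2-\Delta=x^2e_4/e_2$. Put $z=\eps y$, $\rho=x\eps/e_2\in(0,1)$ and $\kappa=(1+\rho)/12<1/6$. Then $e_4/e_2=\eps^2\kappa$, and
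\[
\Phi=\frac{x^2}{\eps^2}\,(z^2-f-\kappa f^2),\qquad f=\eps^2g=2(1-\rho)(1-\cos z)+\rho z\sin z .
\]
For $y\ne0$ there are three cases.
\begin{itemize}
\item If $f\le0$, then $\Phi=q^2+\Delta g^2-4g>0$, because $P(iy)\ne1$.
\item If $f>0$ and $|z|>3$, then $f\le\max\{4,|z|\}$, and so $f+\kappa f^2<z^2$.
\item If $f>0$ and $|z|\le3$, put $u=\kappa z^2\le3/2$. The Taylor bounds for sine and cosine give
\[
f\le z^2-\kappa z^4+\frac{1+2\rho}{360}z^6\le z^2\Big(1-u+\frac25u^2\Big)\le\frac{z^2}{1+u}.
\]
Hence $z^2-f-\kappa f^2\ge\kappa^2z^6/(1+u)^2$.
\end{itemize}
The last case covers a punctured neighborhood of $0$, so the claim holds at $y=0$ as well.

Now let $\Delta_m$ and $\Phi^{(m)}=\Phi_{\sqrt{\Delta_m}}$ be the corresponding quantities for $P_m$. We have $\Delta_m\to\Delta>0$. At a point where $\Phi^{(m)}(y)<0$, the functions $g$ and $q$ of $P_m$ satisfy $0<g<4/\Delta_m$ and $q^2<16/\Delta_m$. This bounds $|P_m(iy)|$ independently of $m$. Since $|P_m(iy)|\ge|y|$, all such points lie in a fixed compact interval. The entire functions $\Phi^{(m)}(y)/y^6$ converge locally uniformly to $\Phi(y)/y^6$, so they are positive on that interval for large $m$.
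\end{proof}

\subsection{Where the second eigenvalue can be erased}

For $\sqrt2\le x\le2$, define
\[
\Gamma(x)=\frac{x^2}2-1+\frac{(2-x)^2(4x^2+9x+6)}{12(x+2)} .
\]
By~\eqref{coef}, this is the value of $1-e_2+\Delta/4$ for $(1+xt)e^{(2-x)t}$ when $x<2$. We have $\Gamma(\sqrt2)=(7-4\sqrt2)/6=0.2238\ldots$ and $\Gamma(2)=1$.

\begin{thm}\label{dens}
Let $\alpha_N,\beta_N\in[0,1]$ be multiples of $N^{-2}$, converging to $\alpha$ and $\beta$.
\begin{enumerate}
\item[(i)] Suppose that $\alpha\beta\ge\Gamma\big(\sqrt{2\max\{1,\alpha+\beta\}}\big)$. Then there are wirings $\T_N\in\mathcal D^{\alpha_N,\beta_N}$ with $|\lambda_2|=o(N)$. This holds in particular when
\[
\alpha=\beta\ge\sqrt{(7-4\sqrt2)/6}=0.4731\ldots
\]
\item[(ii)] Suppose that $\alpha\beta<\frac{7-4\sqrt2}6-\frac12\big(\frac{\sqrt2-1}3\big)^{4/3}=0.1881\ldots$ Then there is $c>0$ such that $|\lambda_2|\ge cN$ for all large $N$ and every $\T\in\mathcal D^{\alpha_N,\beta_N}$. This holds in particular when $\alpha=\beta\le0.433$.
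\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{limit}(a), we only need the densities to be correct in the limit. If $\alpha\beta=1$, take $\T=\mathbf J$. Otherwise, the intermediate value theorem gives $x\in[\sqrt2,2)$ with $\Gamma(x)=\alpha\beta$ and $x^2/2\ge\alpha+\beta$. With $e_2$ and $\Delta$ as in~\eqref{coef}, define $\theta>0$ by
\[
\theta^2=(\alpha-\beta)^2+\Delta=(\alpha+\beta)^2-4(1-e_2).
\]
Since $\alpha+\beta\le2-e_2$, we have $\sqrt\Delta\le\theta\le e_2$.

Choose $\theta_m\to\theta$ in the corresponding intervals $[\sqrt\Delta,e_2]$ of the polynomials $P_m$. Lemma~\ref{edge} and Proposition~\ref{two} give wirings with profile $(x,\eps/m,\dots,\eps/m,0,\dots)$. As $m\to\infty$, their limiting densities have sum tending to $\alpha+\beta$ and product tending to $\alpha\beta$. After exchanging the modules where necessary, these densities tend to $(\alpha,\beta)$. Letting $m\to\infty$ slowly with $N$ gives $|\lambda_2|=o(N)$.

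For $\alpha=\beta\le1/2$, the hypothesis reads $\alpha^2\ge\Gamma(\sqrt2)$. For $\alpha=\beta>1/2$, it reads $x^4/16\ge\Gamma(x)$ at $x=2\sqrt\alpha$. This always holds, since
\[
\frac{x^4}{16}-\Gamma(x)=\frac{(2-x)^2x^2(3x+2)}{48(x+2)} .
\]

(ii) If the conclusion fails, some subsequence of wirings has a profile $(x,0,0,\dots)$. By Theorem~\ref{profiles}, $\sqrt2\le x\le2$. Take $A$ and $B$ from Lemma~\ref{limit}(b), and put
\[
p_X=\langle1,AB1\rangle,\qquad p_Y=\langle1,BA1\rangle,\qquad\tau=\tr(ABAB).
\]
Sorting closed walks by the sequence of modules that they visit, we find
\begin{equation}\label{walks}
x^3=2+3(p_X+p_Y),\qquad x^4=2+4(p_X+p_Y)+4\alpha\beta+2\tau .
\end{equation}
The integrand of $\tau$ is a product of four factors in $[0,1]$ around a $4$-cycle. It is at most the cube root of the product, over the four nodes, of the path integrands obtained by deleting that node. The Loomis--Whitney inequality~\cite{LW,Fi} states that $\int\prod_{i=1}^4f_i^{1/3}\le\prod_{i=1}^4(\int f_i)^{1/3}$ on $[0,1]^4$ when each $f_i\ge0$ is independent of the $i$-th variable. It gives
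\[
\tau\le(p_Xp_Y)^{2/3}\le\Big(\frac{x^3-2}6\Big)^{4/3}.
\]
Substituting in~\eqref{walks}, we obtain
\[
\alpha\beta\ge\frac{x^4-2}4-\frac{x^3-2}3-\frac12\Big(\frac{x^3-2}6\Big)^{4/3}.
\]
On $[\sqrt2,2]$, the derivative of the right side is at least $x^2(x-4/3)>0$. Its value at $\sqrt2$ is the constant in the statement, which contradicts the hypothesis.
\end{proof}

\section{Discussion}\label{sec4}

\subsection{Comparison with random and non-oriented wirings}

Our results do not conflict with the estimates of~\cite{Ju} or the conjectures of~\cite{Ra}, which concern typical wirings, means and standard deviations. They show that the robustness of the second eigenvalue has two different sources. At low densities, a second eigenvalue of order $N$ is forced by the cliques. In the region of Theorem~\ref{dens}(i), it is present only because the wirings that remove it are rare.

Orientation is essential. If $\mathbf B=\mathbf A^T$, interlacing shows that the two largest eigenvalues are at least $N(1+\alpha)$ and $N(1-\alpha)$. The second one then cannot be erased at any fixed $\alpha<1$, and no partition with three or more parts can be imitated.

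\subsection{Significance for spectral detection of modules}

Theorems~\ref{explicit} and~\ref{exact} produce networks covered by two cliques that have the same eigenvalues as networks with many disconnected modules. No function of the adjacency eigenvalues alone can tell them apart. Singular values behave differently. Compressing $\T$ to the vectors that are constant on each module shows that its second singular value is at least $N(1-\frac{\alpha+\beta}2)$ for every wiring. When the connections between modules are structured, as they might be after learning, this bound remains valid even though the second eigenvalue may be lost.

\subsection{Remaining questions}

The threshold $\sqrt2$ for $\lambda_1/N$ is sharp, but we have not found the exact threshold in terms of densities. By~\eqref{walks}, going below $\alpha\beta=(7-4\sqrt2)/6$ would require $\tau>0$, that is, a positive density of $4$-cycles alternating between the modules. We also do not know whether $\lambda_2$ can be kept bounded, as in Corollary~\ref{one}, for every value of $\lambda_1/N$ above $\sqrt2$.

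\section*{Appendix A: Synthesis of a ladder}

\begin{proof}[Proof of Lemma~\ref{darl}]
The real even polynomial $E(s)E(-s)-4$ is nonnegative on the imaginary axis. Its zeros on that axis have even multiplicity. Taking half of these, together with the zeros in the left half-plane, we can factor it as $F(s)F(-s)$, where $F$ is real of degree $k$ and $F(0)=0$.

Let $\mathbb H=\{\re s\ge0\}$. The function $F/E$ is bounded and analytic on $\mathbb H$, and has modulus less than $1$ on the axis. Hence $|F|<|E|$ on $\mathbb H$. The real polynomials $u=(E+F)/2$ and $v=(E-F)/2$ therefore satisfy
\begin{equation}\label{good}
u(0)=v(0)=1,\qquad u(s)v(-s)+u(-s)v(s)=2,\qquad\re(u\bar v)>0\ \text{ on }\mathbb H .
\end{equation}

Consider any real pair $(u,v)\ne(1,1)$ satisfying~\eqref{good}. The two degrees differ, since otherwise the leading terms in the middle identity would not cancel. Suppose that $\deg u>\deg v$, the other case being symmetric. Because $\re(u/v)>0$ on $\mathbb H$, we must have $u/v\sim\ell s$ at infinity, with $\ell>0$. Put $\tilde u=u-\ell sv$, so that $\deg\tilde u\le\deg v$.

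The pair $(\tilde u,v)$ satisfies the first two conditions in~\eqref{good}. The function $\tilde u/v$ is bounded and analytic on $\mathbb H$, and its real part on the axis is $1/|v|^2>0$. By the Poisson formula, the third condition holds too.

Repeating this step, we reach $(1,1)$, and the steps act alternately on $u$ and $v$. Read backwards, they are the row operations that build the matrix~\eqref{transfer} of a ladder. The row sums of that matrix are $u$ and $v$, so the ladder polynomial is $u+v=E$. Its degree $k$ is the number of classes.
\end{proof}

\section*{Appendix B: Profiles and limit operators}

\begin{proof}[Proof of Lemma~\ref{limit}]
We use two observations. First, a square-summable complex sequence $(\mu_j)$ is determined, apart from order and zero terms, by its power sums of orders $r\ge3$. Indeed, these are the Taylor coefficients of the meromorphic function $\sum_j\mu_j^3/(1-\mu_jt)$, whose poles and residues give the nonzero terms and their multiplicities. Second, if $K$ and $K'$ have Hilbert--Schmidt norm at most $2$, then telescoping gives
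\begin{equation}\label{tele}
|\tr K^r-\tr K'^{\,r}|\le r2^{r-1}\|K-K'\|_{\rm op}\qquad(r\ge3).
\end{equation}

(a) Schur's inequality gives $\sum|\lambda_j/N|^2\le4$, and hence $|\lambda_j/N|\le2/\sqrt j$. By dominated convergence, having profile $(x_j)$ implies
\begin{equation}\label{traces}
\tr(\T_N/N)^r\to\sum_jx_j^r\qquad(r\ge3).
\end{equation}
Conversely, \eqref{traces} implies that the profile is $(x_j)$, by the first observation applied to any subsequential limit of $(\lambda_j/N)_j$. Changing $o(N^2)$ entries changes $\T_N/N$ by $o(1)$ in norm, so it preserves~\eqref{traces} by~\eqref{tele}.

(b) We follow the martingale argument of~\cite{LS}. The weak regularity lemma~\cite{FK} applies to any $n\times n$ matrix with entries in $[0,1]$, any partition of its indices, and any $\eta>0$. It provides a refinement, with at most $C(\eta)$ times as many classes, such that the matrix differs from its block averages by at most $\eta n^2$ in cut norm. The difference $\mathbf Z$ then satisfies $\|\mathbf Z\|_{\rm op}^4\le\tr\big((\mathbf Z\mathbf Z^T)^2\big)\le4\eta n^4$.

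Starting from $\{X,Y\}$, we thus obtain for each $N$ a chain of successively finer partitions. The $m$-th one has a number of classes bounded in terms of $m$, and its block average matrix is within $N/m$ of $\T_N$ in operator norm. Pass to a subsequence along which, for each $m$, all relative class sizes and block averages converge. Represent the limiting classes by nested intervals in two copies of $[0,1]$. The resulting step kernels $\mathcal T_m$ form a bounded martingale, so they converge in $L^2$ to a kernel $\mathcal T$. Its diagonal blocks equal $1$, and its other two blocks have integrals $\alpha$ and $\beta$. By~\eqref{tele} and~\eqref{traces}, $\tr\mathcal T^r=\sum x_j^r$ for $r\ge3$.

The operator $\mathcal T$ is Hilbert--Schmidt, so its eigenvalues $\mu_j$ are square-summable and its powers of order $r\ge2$ are trace class. By Lidskii's theorem~\cite{Sim}, the trace of a trace class operator is the sum of its eigenvalues, counted with algebraic multiplicity. Thus $\tr\mathcal T^r=\sum\mu_j^r$ for all $r\ge2$. The first observation shows that the nonzero $\mu_j$ are exactly the nonzero $x_j$, which settles the remaining case $r=2$.
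\end{proof}

\end{document}
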